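# Minimum information copula under fixed Kendall's $\tau$ crystallizes in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two variables, the minimum information copula under fixed Kendall's $\tau$ (MICK) is the Frank copula. In this work, we ask what MICK is for $d$ variables. First, we show that as $d$ grows, MICK breaks up into $\lceil 1/(1-\tau)\rceil$ blocks along the diagonal, inside which the coordinates are asymptotically independent and uniform. Moreover, we determine the minimum information up to an error $o(1)$. It grows linearly in $d$ with an explicit slope, and its constant term involves a multiple of $\pi^2$ contributed by the walls between the blocks. Consequently, for $0<\tau<1/2$ and large $d$, MICK is neither unique nor radially symmetric. The Frank copula is not MICK in any dimension $d\ge3$. Thus, for many variables, the entropy maximization principle selects a latent class model.

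## 1 Introduction

A copula model for many variables is often calibrated from a single rank correlation. The Frank copula [5] is a common choice for this purpose, since it extends to every dimension with one parameter.

**Definition 1 (Frank copula).** For $\theta>0$,
$$C^{Frank}_{\theta}(u)=-\frac1\theta\log\left(1+\frac{\prod_{j=1}^d(e^{-\theta u_j}-1)}{(e^{-\theta}-1)^{d-1}}\right),\qquad u\in[0,1]^d .$$

Kendall's $\tau$ extends to every dimension as well [7, 12]. Write $u<v$ if $u_j<v_j$ for all $j$, and call $u,v$ *comparable* if $u<v$ or $v<u$. Let $\kappa(C)=2\int C\,dC$ be the probability that two independent draws from $C$ are comparable. Then
$$\tau_d(C)=\frac{2^{d-1}\kappa(C)-1}{2^{d-1}-1},\qquad\text{that is,}\qquad \kappa=\tau_d+(1-\tau_d)2^{1-d}.$$

Minimum information copulas were first studied under linear constraints, such as Spearman's $\rho$, other moments, or the diagonal section [1, 2, 11]. Sukeda and Sei [16] introduced the non-convex constraint on Kendall's $\tau$. In [17] they identified the bivariate solution as the Frank copula through the Liouville equation. The same density is the limit shape of Mallows permutations [15], and Kenyon, Král', Radin and Winkler [8] derived it as an entropy maximizer. All of these results on Kendall's $\tau$ are bivariate. To our knowledge, it has not been asked whether the interpretation of the Frank copula in [17] survives for more variables, or what replaces it.

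We show that in high dimensions it is replaced by the following copula.

**Definition 2 (Ordinal sum).** For a probability vector $p=(p_1,\dots,p_n)$ with positive entries, define the *walls* $t_l=p_1+\dots+p_l$, with $t_0=0$, and the *blocks* $B_l=[t_{l-1},t_l]$. The copula $O_p$ is the law of $Y$, where $M\sim p$ and, given $M$, $Y$ is uniform on $B_M^d$.

For $0<\tau<1$, put $n=\lceil1/(1-\tau)\rceil$, and let $a\ge b>0$ be the unique solution of
$$(n-1)a+b=1,\qquad (n-1)a^2+b^2=1-\tau .$$
Let $\mathcal A(\tau)$ be the set of orderings of $(a,\dots,a,b)$, and define
$$J(\tau)=-(n-1)a\log a-b\log b,\qquad 
\Gamma(\tau)=\begin{cases}\dfrac{(n-1)\pi^2}{6}\,\dfrac{a-b}{\log(a/b)}&(b<a),\\[2mm]0&(b=a),\end{cases}$$
with $J(0)=0$. We prove that MICK approaches $O_p$ for some $p\in\mathcal A(\tau)$, and that its information is
$$(d-1)J(\tau)-\Gamma(\tau)+o(1).$$

Several ingredients come from elsewhere. The function $J$ is the least entropy for a given index of coincidence, found by Harremoës and Topsøe [6]. The vector $(a,\dots,a,b)$ also describes the extremal graphs in Razborov's theorem [14]. Our use of intervals and their decomposition into partitions is modelled on the entropy of posets and perfect graphs [3, 4]. The coupling in Lemma 3 is Marton's [9], and Lemma 4(i) adapts the insertion measures of [8]. The closest combinatorial work that we know concerns finite posets with a given proportion of comparable pairs. It gives their asymptotic number [13] and bounds on their numbers of linear extensions [10], and layered posets appear in both.

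Section 2 proves the main theorem. Section 3 compares MICK with the Frank copula, and Section 4 concludes.

## 2 MICK and the ordinal sum coincide in the limit

The argument has three stages. First, we prove a sharp inequality for random intervals. Next, we apply it to the conditional law of each coordinate given the previous ones, which produces the blocks. Finally, we compute the entropy gained by blurring the walls, and show that no other modification helps.

We write $D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, $H$ for discrete entropy and $h$ for binary entropy. A prime on a random object denotes an independent copy. The information of a law $\mu$ on $[0,1]^d$ is $I(\mu)=D(\mu\|\mathrm{Leb})$. We use $I$ and $\kappa$ for random vectors as well as for their laws.

Fix $0<\tau<1$. A MICK is an optimal solution of
$$\text{minimize } I(C)\quad\text{over $d$-dimensional copulas with }\ \tau_d(C)=\tau .$$
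No smoothness is assumed. Direct calculation gives
$$I(O_p)=(d-1)H(p),\qquad \tau_d(O_p)=1-\sum_lp_l^2 ,\tag{1}$$
so the optimal value is at most $(d-1)J(\tau)$. A MICK exists because the set of copulas is compact, $\tau_d$ is continuous and $I$ is lower semicontinuous. Mixing a copula with the independence copula does not increase $I$ and moves $\tau_d$ continuously to $0$. Hence the optimal value is unchanged if the constraint is relaxed to $\tau_d(C)\ge\tau$.

We begin with the function $J$. Put $z_k=1-1/k$. Part (ii) below is due to [6], and we include a proof for its equality case.

**Lemma 1.**

(i) $J$ is continuous and strictly increasing on $[0,1)$, and strictly concave on each $[z_k,z_{k+1}]$. Inside this interval $J'=\dfrac{\log(a/b)}{2(a-b)}$, and the left derivative at $z_{k+1}$ is $(k+1)/2$.

(ii) Every finite probability vector $q$ satisfies $H(q)\ge J(z)$, where $z=1-\sum q_i^2$. For $z>0$, equality holds only if its nonzero entries form an element of $\mathcal A(z)$.

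(iii) If $Z$ takes values in a compact subset of $[0,1)$, then $EJ(Z)\ge J(E\min(Z,Z'))$, with equality only if $Z$ is constant.

*Proof.* (i) For $z\in(z_k,z_{k+1}]$ put $r=b/a\in(0,1]$. Then $a=1/(k+r)$ and
$$1-z=\frac{k+r^2}{(k+r)^2},\qquad J=\log(k+r)+\frac{r\log(1/r)}{k+r},$$
$$\frac{dz}{dr}=\frac{2k(1-r)}{(k+r)^3},\qquad \frac{dJ}{dr}=\frac{k\log(1/r)}{(k+r)^2},\qquad J'(z)=\frac{(k+r)\log(1/r)}{2(1-r)} .$$
This gives every claim except concavity. For $r<1$ we have $2r\log(1/r)<1-r^2$, so
$$\frac{d}{dr}\log J'=\frac1{k+r}+\frac1{1-r}-\frac1{r\log(1/r)}\le\frac2{1-r^2}-\frac1{r\log(1/r)}<0 .$$

(ii) Take a minimizer of $H$ for a given length and a given $\sum q_i^2$. If its nonzero entries are equal, it has the stated form. Otherwise they satisfy the Lagrange condition $\log q_i=\alpha_0+\alpha_1q_i$. They therefore take exactly two values $b<a$, and $\alpha_1=\log(a/b)/(a-b)<1/b$. The Hessian of the Lagrangian is $\mathrm{diag}(\alpha_1-1/q_i)$. If $b$ occurred twice, moving mass between these two entries would be a tangent direction with negative Hessian. So $b$ occurs once.

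(iii) For $z_k<z<z_{k+1}$, the formulas above give
$$2J'(z)(z-z_k)-\{J(z)-J(z_k)\}=\frac{r\log(1/r)}{k(1-r)}-\log\Big(1+\frac rk\Big)>0,\tag{2}$$
because $\log(1/r)>1-r$ and $\log(1+r/k)<r/k$.

Among the chords of $J$ from a point $y<z$ to $z$, the one from $y=z_k$ is the steepest. For $y>z_k$ this is concavity. For $y<z_k$, note that $J$ lies above the polygon through the points $(z_i,\log i)$, and this polygon is convex. So the chord over $[y,z_k]$ is no steeper than the chord over $[z_k,z_{k+1}]$, which is no steeper than the chord over $[z_k,z]$.

Hence (2) gives $2J'(z)(z-y)>J(z)-J(y)$ for all $y<z$. It follows that $\{J(z)-J(y)\}^2/(z-y)$ is strictly increasing in $z\in(y,1)$, and therefore
$$J\big(y+t^2(z-y)\big)<(1-t)J(y)+tJ(z)\qquad(0<t<1).$$
This is the strict inequality in (iii) for two-point laws.

In general, the law of $Z$ is a mixture of laws on at most two points, each having the same value of $EJ(Z)$. This is the standard decomposition of a centered law into centered two-point laws, applied to $J(Z)-EJ(Z)$. Since $E\min(Z,Z')=\int_0^1P(Z>s)^2ds$ is convex in the law, it is at most $J^{-1}(EJ(Z))$. Equality forces almost every component to be degenerate, and then $Z$ is constant. ∎

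Next, let $R$ be a random closed subinterval of $[0,1]$ with law $P$. Write $R\preceq R'$ if the right endpoint of $R$ is at most the left endpoint of $R'$. Put
$$\Phi(P)=E\log\frac1{|R|},\qquad \Delta(P)=\Pr(R\preceq R'\text{ or }R'\preceq R).$$
Identifying intervals with their endpoints, the laws $P$ form a weakly compact set. On this set $\Phi$ is lower semicontinuous and $\Delta$ is upper semicontinuous. Let $P_p$ be the law of $B_M$ for $M\sim p$.

**Lemma 2.** Every $P$ satisfies $\Phi(P)\ge J(\min(\Delta(P),\tau))$. If $\Delta(P)\ge\tau$ and $\Phi(P)\le J(\tau)$, then $P=P_p$ for some $p\in\mathcal A(\tau)$.

*Proof.* The functional $\Psi=\Phi-J(\min(\Delta,\tau))$ is lower semicontinuous, so it has a minimizer. Let $P$ be any minimizer. Comparison with $R\equiv[0,1]$ shows that $\Phi(P)<\infty$.

First, lengths are bounded below. Put $z=\min(\Delta(P),\tau)$. By Lemma 1(i) there is $\Lambda<\infty$ with $J(z)-J(y)\le\Lambda(z-y)$ for $0\le y\le z$. Let $\rho=e^{-2\Lambda-1}$ and $\eta=\Pr(|R|<\rho)$. Replacing the intervals shorter than $\rho$ by $[0,1]$ lowers $\Phi$ by at least $(2\Lambda+1)\eta$ and lowers $\Delta$ by at most $2\eta$. So $\eta=0$.

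Second, $P$ comes from a random partition. Let $\omega(dR)=P(dR)/|R|$, and let $\omega^-,\omega^+$ be the images of this finite measure under the left and right endpoints. The function $\chi(t)=\omega^-[0,t]-\omega^+[0,t]$ is right-continuous and has integral $1$.

For bounded $\psi$ with $\int_0^1\psi=0$ and small $|s|$, the map $t\mapsto t+s\int_0^t\psi$ is an increasing homeomorphism of $[0,1]$. Applying it to $R$ preserves $\Delta$, and the derivative of $\Phi$ at $s=0$ is $-\int\psi\chi$. Hence $\chi=1$ on $[0,1)$, that is,
$$\omega^-=\delta_0+\omega^+|_{[0,1)} .$$
Let $Q$ be the conditional law, under $\omega$, of the right endpoint given the left one. Then $\omega^+=\omega^-Q$, and $Q$ moves points to the right by at least $\rho$. Iterating the last display more than $1/\rho$ times shows that $\omega^-$ is the expected occupation measure on $[0,1)$ of the Markov chain that starts at $0$ and moves by $Q$ until it hits $1$. The chain cuts $[0,1]$ into a random finite partition $\mathcal P$, and
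$$P=E\sum_{B\in\mathcal P}|B|\,\delta_B .$$

Third, put $Z=1-\sum_{B\in\mathcal P}|B|^2\le1-\rho$. By Lemma 1(ii), $\Phi(P)\ge EJ(Z)$. Moreover,
$$1-\Delta(P)=E\sum_{B\in\mathcal P,\ \tilde B\in\mathcal P'}|B||\tilde B|\,1\{|B\cap\tilde B|>0\}.$$
The blocks of $\mathcal P'$ that overlap $B$ have total length at least $|B|$. So the sum is at least $1-Z$, and by symmetry it is at least $1-Z'$. Lemma 1(iii) now gives
$$\Phi(P)\ge EJ(Z)\ge J(E\min(Z,Z'))\ge J(\Delta(P)).\tag{3}$$
Thus $\min\Psi\ge0$, which is the first claim.

A law with $\Delta\ge\tau$ and $\Phi\le J(\tau)$ is then a minimizer, and equality holds throughout (3). So $Z=\tau$, and the block lengths form an element of $\mathcal A(\tau)$ almost surely. Also, each block of $\mathcal P$ is a union of blocks of $\mathcal P'$, and conversely. Hence $\mathcal P=\mathcal P'$ almost surely, so $\mathcal P$ is deterministic. ∎

We now transfer this rigidity to copulas.

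**Lemma 3.** Suppose that $\tau_d(C_d)=\tau$ and $I(C_d)\le dJ(\tau)+o(d)$. Then there are $p=p(d)\in\mathcal A(\tau)$ and a coupling of $U\sim C_d$ with $(M,Y)$ of Definition 2 such that
$$E\,\#\{j:U_j\ne Y_j\}=o(d).$$

*Proof.* For $j\ge2$, let $T_j=(U_1,\dots,U_{j-1})$, and let $F_j$ be the conditional law of $U_j$ given $T_j$. Put
$$D_j=I(T_j;U_j)=E\,D(F_j\|\mathrm{Leb}),\qquad\varepsilon_j=P(T_j<T_j',\ U_j>U_j').$$
Then $\sum D_j=I(C_d)$. The events defining the $\varepsilon_j$ are disjoint, so $\sum\varepsilon_j\le1$.

Let $\eta=d^{-1/8}$, and let $R_j$, with law $P_j$, be the interval between the $\eta$- and $(1-\eta)$-quantiles of $F_j$. The data processing inequality gives
$$D_j\ge(1-2\eta)\Phi(P_j)-h(2\eta).$$
If $R_j\not\preceq R_j'$, then $P(U_j>U_j'\mid T_j,T_j')\ge\eta^2$. All but at most $\sqrt d$ indices have $\varepsilon_j\le d^{-1/2}$, and for them
$$P(U<U',\ R_j\not\preceq R_j')\le\varepsilon_j/\eta^2\le d^{-1/4}.\tag{4}$$
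For these indices $\Delta(P_j)\ge\tau-2d^{-1/4}$, so $D_j\ge J(\tau)-o(1)$ by Lemma 2. Since $\sum D_j\le dJ(\tau)+o(d)$, there is a set $S$ of $d-o(d)$ such indices on which $D_j=J(\tau)+o(1)$. All estimates below are uniform in $j\in S$.

By compactness, semicontinuity and Lemma 2, $P_j$ is within Prokhorov distance $o(1)$ of $P_{p^j}$ for some $p^j\in\mathcal A(\tau)$. Let $L_j$ be the index of the block of $p^j$ that contains $U_j$, so that $L_j\sim p^j$. The variable $U_j$ is uniform and lies in $R_j$ with probability $1-2\eta$. Hence, with probability $1-o(1)$, $R_j$ is within $o(1)$ of block number $L_j$. By (4),
$$P(U<U',\ L_j\ge L_j')=o(1).$$
On the other hand, $P(U<U')\to\tau/2=P(L_j<L_j')$. So the events $\{U<U'\}$ and $\{L_j<L_j'\}$ differ by probability $o(1)$. Conditioning on the upper point gives
$$E\,\big|C_d(U)-t^j_{L_j-1}\big|=o(1),$$
where $t^j_l$ are the walls of $p^j$.

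The law of $t^j_{L_j-1}$ determines $p^j$, and $\mathcal A(\tau)$ is finite. So for large $d$, all $p^j$ with $j\in S$ equal one vector $p$. Moreover, $P(L_j\neq M)=o(1)$, where $M=L_{j_0}$ and $j_0=\min S=o(d)$.

For $j\in S$ with $j>j_0$, the label $M$ is a function of $T_j$. Hence $I(T_j;L_j)\ge I(M;L_j)=J(\tau)-o(1)$, and
$$I(T_j;U_j\mid L_j)=D_j-I(T_j;L_j)=o(1).$$
Given $L_j$, the variable $U_j$ is uniform on $B_{L_j}$. By Pinsker's inequality, the expected total variation distance between $F_j$ and the uniform law on $B_M$ is therefore $o(1)$.

For $j=j_0+1,\dots,d$ in turn, draw $(U_j,Y_j)$ given the past from a maximal coupling of these two laws. Draw $Y_1,\dots,Y_{j_0}$ independently and uniformly from $B_M$. This is the required coupling. ∎

It remains to study the walls. The next lemma bounds the entropy that can be gained by letting ordered classes overlap. Part (ii) allows a sparse set of pairs to overlap for free.

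**Lemma 4.** Let $L\in\{1,\dots,n\}$, and let $X$ have a continuous distribution function. Put $K=\pi\sqrt{2(n-1)/3}$ and $\bar\varepsilon=P(L<L',X>X')$.

(i) $H(L\mid X)\le K\sqrt{\bar\varepsilon}$.

(ii) Let $T$ be a further random variable, and let $N$ be a measurable set of pairs of its values. Suppose that for all $l<m$,
$$P((t,T)\in N\mid L=m)\le\delta,\qquad P((T,\tilde t)\in N\mid L=l)\le\delta$$
for almost every $t$ given $L=l$ and almost every $\tilde t$ given $L=m$. Put $\varepsilon=P(L<L',X>X',(T,T')\notin N)$. If $\delta$ is small enough in terms of $n$, then for every $\beta>0$,
$$H(L\mid X)\le\tfrac12I(T;X\mid L)+\beta\varepsilon+\frac{(n-1)\pi^2}{6\beta(1-\zeta)},$$
where $\zeta=\zeta(n,\delta)\to0$ as $\delta\to0$.

*Proof.* (i) First let $n=2$. We may assume that $X$ is uniform. Put $s(x)=P(L=1\mid X=x)$ and $v(x)=\int_0^x(1-s)$, so that $\bar\varepsilon=\int sv$. Gibbs' inequality gives
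$$h(s)\le\beta sv-(1-s)\log(1-e^{-\beta v}).$$
Integrating, with $dv=(1-s)\,dx$, we obtain
$$H(L\mid X)\le\beta\bar\varepsilon-\int_0^\infty\log(1-e^{-\beta v})\,dv=\beta\bar\varepsilon+\frac{\pi^2}{6\beta}.$$
Optimizing over $\beta$ proves the case $n=2$.

For general $n$, apply this to $1\{L>l\}$ conditionally on $L\ge l$. With $\bar\varepsilon_l=P(L=l<L',X>X')$, the chain rule gives
$$H(L\mid X)=\sum_{l<n}P(L\ge l)\,H(1\{L>l\}\mid X,L\ge l)\le\sum_{l<n}\pi\sqrt{2\bar\varepsilon_l/3}.$$
The Cauchy–Schwarz inequality finishes the proof.

(ii) Put $e=I(T;X\mid L)$. By (i), we may assume that $\bar\varepsilon>0$ and $e\le2K\sqrt{\bar\varepsilon}$. Let $\rho=(\log(1/\delta))^{-1/3}\le1$ and $s=\rho\sqrt{\bar\varepsilon}$. Fix $l<m$, and put
$$v(x)=P(L=m,X<x),\qquad \bar v(x)=P(L=l,X>x).$$
We cover the event $\{L=l,\ L'=m,\ X>X',\ (T,T')\in N\}$ by three parts.

In the first part, $v(X)\le s$ and $\bar v(X')\le s$. By monotonicity, $\bar v(X)\le s$ and $v(X')\le s$ as well. The independent events $\{L=l,\bar v(X)\le s\}$ and $\{L'=m,v(X')\le s\}$ each have probability at most $s$. So this part has probability at most $\rho^2\bar\varepsilon$.

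In the second part, $v(X)>s$. Fix $(T,X)=(t,x)$. We use the entropy inequality $E_\mu f\le D(\mu\|\mu_0)+E_{\mu_0}(e^f-1)$. Take for $\mu$ the law of $(T',X')$ given $L'=m$, for $\mu_0$ the product of its two marginals, and
$$f=\log(1/\delta)\,1\{(t,T')\in N,\ X'<x\}.$$
After multiplication by $P(L'=m)$, this gives
$$P(L'=m,\ (t,T')\in N,\ X'<x)\le\rho^3\{e+v(x)\}.$$
Now $E[v(X);L=l]\le\bar\varepsilon$, and so $P(L=l,v(X)>s)\le\bar\varepsilon/s$. Hence this part has probability at most $\rho^3(e\bar\varepsilon/s+\bar\varepsilon)\le(2K+1)\rho^2\bar\varepsilon$.

The third part, where $\bar v(X')>s$, is symmetric to the second. Summing over $l<m$ gives $\varepsilon\ge(1-\zeta)\bar\varepsilon$ with $\zeta=\binom n2(4K+3)\rho^2$. By (i),
$$H(L\mid X)\le K\sqrt{\frac{\varepsilon}{1-\zeta}}\le\beta\varepsilon+\frac{K^2}{4\beta(1-\zeta)} .\qquad∎$$

The optimal wall has the logistic profile $\sigma(x)=1/(1+e^x)$. This is a trace of the bivariate Frank copula, under which $P(U_2\le v\mid U_1=u)$ is a logistic function of $u$.

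**Lemma 5.** A MICK $C_d$ satisfies $I(C_d)\le(d-1)J(\tau)-\Gamma(\tau)+o(1)$.

*Proof.* If $a=b$, this follows from (1). Otherwise put $\lambda=J'(\tau)$, so that $\Gamma(\tau)=(n-1)\pi^2/(12\lambda)$. Let
$$\beta=2\lambda d,\qquad z=\tau+\frac{(n-1)\pi^2}{12\lambda^2d}+2^{1-d}.$$
Fix $A>0$, take $d$ large, and choose $p\in\mathcal A(z)$.

Let $X$ be uniform. If $X=t_l+x/\beta$ with $|x|\le A$ and $0<l<n$, set $L=l$ with probability $\sigma(x)$ and $L=l+1$ otherwise. For all other $X$, let $L$ be the index of its block. Since $\sigma(x)+\sigma(-x)=1$, we have $L\sim p$. Given $L$, draw $U_1,\dots,U_d$ independently from the law of $X$ given $L$. The law of $U$ is a copula.

The substitution $y=\sigma(x)$ gives
$$\iint_{\tilde x<x}\sigma(x)\sigma(-\tilde x)\,d\tilde x\,dx=\int_0^1\frac{-\log y}{1-y}\,dy=\frac{\pi^2}6,\qquad\int_{\mathbb R}h(\sigma(x))\,dx=\frac{\pi^2}3 .$$
Hence $P(L<L',X>X')\le(n-1)\pi^2/(6\beta^2)$. A union bound over the coordinates gives
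$$\kappa(U)\ge z-\frac{2d(n-1)\pi^2}{6\beta^2}=\tau+2^{1-d},$$
so $U$ satisfies the relaxed constraint $\tau_d\ge\tau$. Its information is
$$I(U)=d\,I(L;X)-I(L;U)\le(d-1)\{J(z)-H(L\mid X)\},$$
where we used $H(L\mid U)\le H(L\mid X)$. Finally,
$$(d-1)J(z)=(d-1)J(\tau)+\Gamma(\tau)+o(1),\qquad d\,H(L\mid X)=\frac{n-1}{2\lambda}\int_{-A}^Ah(\sigma(x))\,dx .$$
The last quantity tends to $2\Gamma(\tau)$ as $A\to\infty$. ∎

We now show that this construction is optimal.

**Lemma 6.** A MICK $C_d$ satisfies $I(C_d)\ge(d-1)J(\tau)-\Gamma(\tau)-o(1)$. Moreover, its total variation distance from the set of mixtures of $n$ product distributions tends to $0$.

*Proof.* Take $(U,M,Y)$ from Lemma 3. Since $\mathcal A(\tau)$ is finite, we may assume that $p$ does not depend on $d$. If $b<a$, put $\lambda=J'(\tau)$. If $b=a$, fix any $\lambda>n/2$. Let
$$\varphi(s)=2\lambda s-\log s,\qquad\varphi_*=J(\tau)+2\lambda(1-\tau)=\sum_lp_l\,\varphi(p_l).$$
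In both cases,
$$\varphi(p_l)=\varphi_*\ \text{ for all }l,\qquad\varphi(s)>\varphi_*\ \text{ for }s>a.\tag{5}$$
Indeed, if $b<a$, then $\varphi(a)=\varphi(b)$ and $\varphi$ is strictly convex. If $b=a$, then $\varphi$ increases on $[1/n,\infty)$.

If probability vectors $w$ of length $n$ tend to $p$, and $z=1-\sum w_l^2$, then Lemma 1 gives
$$H(w)\ge J(\tau)+\lambda(z-\tau)-o(|z-\tau|).\tag{6}$$
For $b=a$, this uses $z\le\tau$ and $\lambda>n/2$.

Fix a small $\delta>0$, and then a small $\gamma\in(0,b/2)$. Below, $o(1)$ refers to $d\to\infty$ with $\lambda,\delta,\gamma$ fixed.

*Step 1: points outside the classes are costly.* For $u\in[0,1]^d$, put $g(u)=P(U\text{ is comparable with }u)$. Let $m=\lceil\gamma d\rceil$, and let $u^-$ and $u^+$ be the $m$-th smallest and $m$-th largest coordinates of $u$. Define
$$\ell(u)=\min\{l\ge1:u^-\le t_l-\gamma\},\qquad r(u)=\max\{l\le n:u^+\ge t_{l-1}+\gamma\},$$
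with values $n+1$ and $0$, respectively, when the sets are empty. Uniformly in $u$,
$$P(U<u,\ M\ge\ell(u))+P(U>u,\ M\le r(u))=o(1).\tag{7}$$
To see this, suppose that $\ell(u)\le n$. Then $u$ has $m$ coordinates that are at most $t_{\ell(u)}-\gamma$. Given any value $M\ge\ell(u)$, each of them is exceeded by the corresponding $Y_j$ independently with probability at least $\gamma$. So at least $\gamma m/2$ of them are exceeded, with probability $1-o(1)$. But $U$ and $Y$ differ in only $o(d)$ coordinates with probability $1-o(1)$. The second term is symmetric.

Put $s(u)=t_{r(u)}-t_{\ell(u)-1}$. By (7),
$$1-g(u)\ge s(u)-o(1).\tag{8}$$
All but $2m-2$ coordinates of $u$ lie in $(t_{\ell(u)-1}-\gamma,\ t_{r(u)}+\gamma)$. As $2\gamma<b$, this forces $s(u)\ge0$. It also shows that the set of $u$ with given $(\ell,r)$ has volume at most
$$\exp\big(d\{h(2\gamma)+(1-2\gamma)\log(s+2\gamma)+o(1)\}\big).$$

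Define the classes
$$G_l=\{u:\ell(u)=r(u)=l,\ 1-g(u)\le p_l+\delta\},\qquad G=\bigcup_lG_l .$$
Outside $G$ there are three cases: $s=0$; or $s\ge a+b$; or $s=p_l$ and $1-g>p_l+\delta$. We estimate $\int e^{-2\lambda d(1-g)}du$ over each set of given $(\ell,r)$ in $G^c$, using (8) and the volume bound. As $\gamma\to0$, the resulting exponential decay rates tend to $+\infty$, $\varphi(s)$ and $\varphi_*+2\lambda\delta$ in the three cases. All of these exceed $\varphi_*$, by (5). So for small $\gamma$ there is $c>0$ such that, for large $d$,
$$\int_{G^c}e^{-2\lambda d(1-g(u))}\,du\le e^{-d(\varphi_*+c)} .$$
By the Gibbs variational inequality, every law $\nu$ on $G^c$ then satisfies
$$I(\nu)\ge d\,\{J(\tau)-2\lambda(\tau-E_\nu g)+c\}.\tag{9}$$

*Step 2: the classes are almost ordered.* By the coupling, $U^--t_{M-1}-\gamma p_M$ and $U^+-t_M+\gamma p_M$ tend to $0$ in probability. So $\ell(U)=r(U)=M$ with probability $1-o(1)$. By (8), the negative part of $1-g(U)-p_M$ tends to $0$ in probability. This bounded variable has mean $\tau-\kappa(C_d)\to0$, so it tends to $0$ in probability itself. Thus $U\in G_M$ with probability $1-o(1)$.

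Put $\eta=P(U\notin G)=o(1)$. Let $V$ have the law of $U$ given $U\in G$, and define $L$ by $V\in G_L$. The law $w$ of $L$ tends to $p$. For large $d$, uniformly in $u\in G_l$,
$$P(L=l,\ V\text{ is comparable with }u)=o(1),\tag{10}$$
$$P(L\ne l,\ V\text{ is not comparable with }u)\le2\delta .\tag{11}$$
Here (10) follows from (7), and (11) follows from (10) and $1-g(u)\le p_l+\delta$. Since $\ell$ is nondecreasing in $u$, we also know that $V<V'$ implies $L\le L'$.

*Step 3: the information of $V$.* Now let $T_j=(V_1,\dots,V_{j-1})$, with the convention that $T_1<T_1'$ always holds. Put
$$e_j=I(T_j;V_j\mid L),\qquad\varepsilon_j=P(L<L',\ T_j<T_j',\ V_j>V_j'),$$
$$e=\sum_je_j,\qquad\xi=P(L=L',\ V\text{ and }V'\text{ are comparable}),\qquad z=1-\sum_lw_l^2 .$$
Splitting according to the first coordinate at which $V<V'$ fails gives
$$\kappa(V)=z-2\sum_j\varepsilon_j+\xi .\tag{12}$$

Let $\mu_l$ be the law of $V$ given $L=l$, and let $\pi_l$ be the product of its marginals. Then $e=\sum_lw_lD(\mu_l\|\pi_l)$. The classes are disjoint, so
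$$I(V)=\sum_lw_lI(\mu_l)-H(w)\ge e+(d-1)H(w)-\sum_jH(L\mid V_j).\tag{13}$$

To bound $\xi$, let $A_l=\{d\mu_l/d\pi_l>2^{d/4}\}$. Markov's inequality gives $\mu_l(A_l)\le4\{D(\mu_l\|\pi_l)+1\}/(d\log2)$. Two draws from $\pi_l$ are comparable with probability $2^{1-d}$. Hence the comparable pairs outside $A_l$ have $\mu_l\otimes\mu_l$-measure at most $2^{1-d/2}$. By (10), the other comparable pairs have measure $o(1)\mu_l(A_l)$. Therefore
$$d\,\xi\le o(1)\,(e+1).\tag{14}$$

Next, apply Lemma 4(ii) to $(L,T_j,V_j)$ with $N=\{(t,\tilde t):t\not<\tilde t\}$. If two points lie in classes $l<l'$ and their initial segments form a pair in $N$, then the points are not comparable. So by (11), the hypothesis holds with $4\delta/b$ in place of $\delta$. For every $\beta>0$ we obtain
$$\sum_jH(L\mid V_j)\le\frac e2+\beta\sum_j\varepsilon_j+\frac{d(n-1)\pi^2}{6\beta(1-\zeta)},\tag{15}$$
where $\zeta\to0$ as $\delta\to0$.

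*Step 4: conclusion.* Let $\nu$ be the law of $U$ given $U\notin G$; if $\eta=0$, omit the terms containing $\nu$. We have
$$|\kappa(V)-\tau|\le2\eta+2^{1-d},\qquad\tau\le\kappa(C_d)\le(1-\eta)^2\kappa(V)+2\eta E_\nu g .$$
Hence $\kappa(V)-\tau\ge2\eta(\tau-E_\nu g)-o(\eta)$. Together with (6) and (12), this gives
$$H(w)\ge J(\tau)+2\lambda\eta(\tau-E_\nu g)+(2\lambda-o(1))\sum_j\varepsilon_j-2\lambda\xi-o(\eta)-o(1/d).$$
Insert this in (13). Use (14), and use (15) with $\beta$ equal to the coefficient $(d-1)(2\lambda-o(1))$ of $\sum_j\varepsilon_j$. With $\tilde\Gamma=(n-1)\pi^2/\{12\lambda(1-\zeta)\}$, the result is
$$I(V)\ge(d-1)J(\tau)+2\lambda d\eta(\tau-E_\nu g)+\frac e4-\tilde\Gamma-o(d\eta)-o(1).$$

Finally, $I(C_d)=(1-\eta)I(V)+\eta I(\nu)-h(\eta)$. When (9) is inserted, the terms containing $E_\nu g$ cancel up to $o(d\eta)$, and
$$I(C_d)\ge(d-1)J(\tau)-\tilde\Gamma+(c-o(1))\,d\eta+\frac e5-o(1).\tag{16}$$
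We can make $\tilde\Gamma$ arbitrarily close to $\Gamma(\tau)$ by taking $\delta$ small, and also taking $\lambda$ large if $a=b$. This proves the first claim.

Comparing (16) with Lemma 5 gives $\limsup e\le5\{\tilde\Gamma-\Gamma(\tau)\}$. By Pinsker's inequality, the total variation distance from $C_d$ to $\sum_lw_l\pi_l$ is at most $\eta+\sqrt{e/2}$. This proves the second claim. ∎

Lemmas 3, 5 and 6 together give the main result.

**Theorem 1.** Fix $0<\tau<1$, and let $C_d$ be any $d$-dimensional MICK. As $d\to\infty$, the following hold.

(i) $I(C_d)=(d-1)J(\tau)-\Gamma(\tau)+o(1)$.

(ii) For some $p=p(d)\in\mathcal A(\tau)$, there is a coupling of $U\sim C_d$ and $Y\sim O_p$ under which the expected fraction of coordinates with $U_j\ne Y_j$ tends to $0$.

(iii) $C_d$ is within total variation distance $o(1)$ of a mixture of $\lceil1/(1-\tau)\rceil$ product distributions.

The bivariate MICK is unique and radially symmetric, and it minimizes a Lagrangian. Each of these properties can fail in high dimensions.

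**Corollary 1.** Suppose that $1/(1-\tau)$ is not an integer, and let $d$ be sufficiently large.

(i) If $n$ is even, in particular if $0<\tau<1/2$, then no MICK is radially symmetric, and there are at least two MICKs.

(ii) There is no $\lambda\in\mathbb R$ for which a MICK minimizes $I-\lambda\tau_d$ over all copulas.

*Proof.* (i) The reflection $U\mapsto1-U$ preserves $I$ and $\tau_d$, so it maps MICKs to MICKs. Suppose that MICKs are radially symmetric for infinitely many $d$, and pass to a subsequence with constant $p$. By Theorem 1(ii), the average of their bivariate margins converges to the bivariate $O_p$. So $p$ equals its own reversal. This is impossible when $n$ is even and $b$ occurs exactly once.

(ii) Write $\tau=(1-t)z_{n-1}+tz_n$. By Theorem 1(i) and the strict concavity of $J$, for large $d$,
$$I(C_d)>(d-1)\{(1-t)\log(n-1)+t\log n\}.$$
By (1), one of the ordinal sums with $n-1$ or $n$ equal blocks therefore has a smaller Lagrangian than $C_d$. ∎

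## 3 Comparison with the Frank copula

Theorem 1 concerns large $d$, but the Frank copula already loses its optimality at $d=3$.

**Proposition 1.** For $d\ge3$ and $\theta>0$, the Frank copula is not a MICK. Moreover, if $\theta_d$ is chosen so that $\tau_d(C^{Frank}_{\theta_d})=\tau$, then $I(C^{Frank}_{\theta_d})/d\to\infty$.

*Proof.* Suppose that a MICK has a positive continuous density $c$ on the closed cube, and define $g$ as in Lemma 6. Perturb $c$ by a continuous function $\psi$ whose one-dimensional margins vanish. The first variations of $I$ and $\kappa$ are $\int\psi\log c$ and $2\int\psi g$.

For $i=0,1$, let $\square_if$ be the mixed difference of $f$ in $(u_1,u_2)$ over the four vertices with $u_3=\dots=u_d=i$. The function $g$ equals $1$ at $(0,\dots,0)$ and $(1,\dots,1)$, and it vanishes at the other vertices. So $\square_0g=\square_1g=1$. In particular, $g$ is not a sum of univariate functions, and the multiplier rule applies. It shows that $\log c-\lambda g$ is such a sum for some $\lambda$. Hence
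$$\square_0\log c=\square_1\log c .\tag{17}$$

Now let $F(u)=(1-e^{-\theta u})/(1-e^{-\theta})$, and let $P(N=m)=(1-e^{-\theta})^m/(m\theta)$ for $m\ge1$. Expanding the logarithm in Definition 1 gives $C^{Frank}_\theta(u)=E\prod_jF(u_j)^N$. The Frank density is therefore
$$\prod_jF'(u_j)\cdot E\Big[N^d\prod_jF(u_j)^{N-1}\Big].$$
The expectation equals $EN^d$ at $(1,\dots,1)$ and $P(N=1)$ at every other vertex. So the left side of (17) is $0$, while the right side is $\log\{EN^d/P(N=1)\}>0$. This proves the first claim.

The same representation gives $\kappa=2E\{N'/(N+N')\}^d$. This tends to $0$ uniformly for bounded $\theta$, because the laws of $N$ are then tight. Hence $\theta_d\to\infty$, and the bivariate margins converge to the upper Fréchet bound. That bound is singular, so the information of the margins diverges by lower semicontinuity. The information of the $d$-dimensional copula is at least $\lfloor d/2\rfloor$ times that of a bivariate margin. ∎

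Table 1 evaluates the constants in Theorem 1. The value $\tau=0.307$ is the example of [17], where the bivariate MICK is the Frank copula with $\theta=3$. In high dimensions, the same constraint yields two classes holding about 81% and 19% of the population.

| $\tau$ | $n$ | $a$ | $b$ | $J(\tau)$ | $\Gamma(\tau)$ |
|---|---|---|---|---|---|
| 0.1 | 2 | 0.947 | 0.053 | 0.207 | 0.510 |
| 0.307 | 2 | 0.811 | 0.189 | 0.485 | 0.703 |
| 0.5 | 2 | 0.500 | 0.500 | 0.693 | 0 |
| 0.6 | 3 | 0.439 | 0.123 | 0.980 | 0.816 |
| 0.7 | 4 | 0.315 | 0.056 | 1.254 | 0.741 |

**Table 1:** Number of blocks, block sizes, and the two coefficients of the minimum information.

## 4 Conclusion

The interpretation of the Frank copula as the least informative model with a given Kendall's $\tau$ is specific to two variables. With many variables, the least informative way to make a fraction $\tau$ of all pairs concordant is to divide the population into $\lceil1/(1-\tau)\rceil$ ordered classes, with independent coordinates inside each class. A new class appears whenever $\tau$ passes $1/2,2/3,3/4,\dots$. The constant term of the information is attained by logistic walls of width of order $1/d$.

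Our description is asymptotic, and we have not identified MICK for any fixed $d\ge3$. The smallest dimension in which radial symmetry breaks is also unknown. Finally, all orderings in $\mathcal A(\tau)$ attain the same information up to $o(1)$, so locating the small block would require a further term of the expansion.

## References

[1] T. Bedford and K. J. Wilson. On the construction of minimum information bivariate copula families. *Ann. Inst. Statist. Math.* 66, 2014.

[2] C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Maximum entropy copula with given diagonal section. *J. Multivariate Anal.* 137, 2015.

[3] J. Cardinal, S. Fiorini, G. Joret, R. M. Jungers and J. I. Munro. Sorting under partial information (without the ellipsoid algorithm). *Combinatorica* 33, 2013.

[4] I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* 10, 1990.

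[5] M. J. Frank. On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. *Aequationes Math.* 19, 1979.

[6] P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inform. Theory* 47, 2001.

[7] H. Joe. Multivariate concordance. *J. Multivariate Anal.* 35, 1990.

[8] R. Kenyon, D. Král', C. Radin and P. Winkler. Permutations with fixed pattern densities. *Random Structures Algorithms* 56, 2020.

[9] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[10] C. McDiarmid, D. Penman and V. Iliopoulos. Linear extensions and comparable pairs in partial orders. arXiv:1603.02901.

[11] A. M. H. Meeuwissen and T. Bedford. Minimally informative distributions with given rank correlation for use in uncertainty analysis. *J. Stat. Comput. Simul.* 57, 1997.

[12] R. B. Nelsen. Nonparametric measures of multivariate association. In *Distributions with Fixed Marginals and Related Topics*, IMS, 1996.

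[13] H. J. Prömel, A. Steger and A. Taraz. Phase transitions in the evolution of partial orders. *J. Combin. Theory Ser. A* 94, 2001.

[14] A. A. Razborov. On the minimal density of triangles in graphs. *Combin. Probab. Comput.* 17, 2008.

[15] S. Starr. Thermodynamic limit for the Mallows model on $S_n$. *J. Math. Phys.* 50, 2009.

[16] I. Sukeda and T. Sei. On the minimum information checkerboard copulas under fixed Kendall's rank correlation. arXiv:2306.01604.

[17] I. Sukeda and T. Sei. Frank copula is minimum information copula under fixed Kendall's $\tau$. arXiv:2406.14814.
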